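# Exact Worst-Case Constant and Transient Time of Distributed Gradient Tracking for Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading worst-case behavior of distributed gradient tracking on smooth convex problems. Han showed that a linear matrix inequality certifies the bound $V_0/(K+1)$ for averaged iterates. We prove that the same certificate bounds the error of the last iterate, with an asymptotic constant below $V_0/2$. For symmetric weights, an explicit storage function replaces the certificate at every stable step size $\eta$. Let $\gamma$ be the spectral gap, $\beta$ the smoothness constant, $R$ the initial distance, and $\zeta$ the gradient heterogeneity at the optimum. As $\eta\beta/\gamma\to\infty$, the worst-case last-iterate error becomes
$$(1+o(1))\,\frac{R^2+\eta^2\zeta^2/\gamma^2}{4\eta K}$$
after $(1+o(1))\,\eta\beta\gamma^{-2}\log(\eta\beta/\gamma)$ iterations. Both the error and the transient time are sharp, including their constants, on every vertex-transitive network. Averaging removes the logarithm from the transient and doubles the limiting constant.

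## I. Introduction

Gradient tracking [1], [2] lets a network of agents minimize the average of their private objectives with a constant step size. For smooth convex objectives its error has order $1/K$, as for centralized gradient descent. The order alone does not tell us what decentralization costs. For that we need the constant in front of $1/K$ and the number of iterations after which this constant describes the error. The exact centralized bound was found by Drori and Teboulle [3].

Lessard et al. [4] and Hu and Lessard [5] obtain convergence bounds by treating an algorithm as a feedback system and searching for a storage function. Han [6] carried out this program for gradient tracking without strong convexity. The main theorem of [6] states that feasibility of a linear matrix inequality (LMI) implies an $O(1/K)$ bound for the running averages. It admits much larger step sizes than the analysis of Qu and Li [1], but it does not identify the best constant or its dependence on the network.

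Later work has taken three directions. Koloskova et al. [7] and Alghunaim and Yuan [8] improved the network dependence of upper bounds for the adapt-then-combine variant. Last iterates are treated in [9], which bounds the residuals of PG-EXTRA, and in [10], which gives an $O(1/K)$ objective bound for a Riemannian tracking method. Worst cases have been computed numerically at fixed horizons by Colla and Hendrickx [11], and in closed form for strongly convex objectives by Tian et al. [12]. To our knowledge, neither the worst-case constant nor the transient time was known in the convex case.

*Contribution.* Under the hypothesis of [6], we bound the last iterate with an asymptotic constant less than half of the certified one (Theorem 5). For symmetric weights, we prove explicit bounds that are uniform over networks (Theorem 10). We then show that the constant, the heterogeneity term, and the transient time in these bounds are asymptotically exact (Theorem 11). The main idea is that a gradient descent trajectory, suitably embedded in the state space, is an approximate trajectory of gradient tracking.

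## II. Problem Description

### A. Notation

For $x,x'\in(\mathbb R^d)^n$ we use the normalized inner product $\langle x,x'\rangle=\frac1n\sum_i x_i^Tx_i'$. Its norm and the Euclidean norm on $\mathbb R^d$ are both written $|\cdot|$. We put $\mathbf 1z=(z,\dots,z)$, $\bar x=\frac1n\sum_ix_i$, and $x_\perp=x-\mathbf 1\bar x$. Matrices of size $n\times n$ act on the agent index, $L^\dagger$ is the pseudoinverse of $L$, and $|x|_L^2=\langle x,Lx\rangle$. The forward difference is $\Delta x^k=x^{k+1}-x^k$, and $a_\pm=\max\{\pm a,0\}$. The positive constants $c,C$ may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

### B. Problem description

The problem is
$$\min_{z\in\mathbb R^d}\ f_0(z):=\frac1n\sum_{i=1}^nf_i(z).\tag{1}$$

**Assumption 1.** Each $f_i$ is convex and $\beta$-smooth, and $f_0$ attains its minimum $f_0^\star$ at a point $x_0^\star$. The matrix $W$ is doubly stochastic and irreducible, and $n\ge2$.

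With $g(x)=(\nabla f_i(x_i))_{i=1}^n$, gradient tracking is
$$x^{k+1}=Wx^k-\eta s^k,\qquad s^{k+1}=Ws^k+g(x^{k+1})-g(x^k),\qquad s^0=g(x^0).\tag{2}$$
Write $h=\eta\beta$, $L=I-W$, $g^\star=g(\mathbf 1x_0^\star)$, and $\hat x^K=\frac1{K+1}\sum_{k=0}^Kx^k$. We study the errors
$$E_K=\frac1n\sum_i\big[f_0(x_i^K)-f_0^\star\big],\qquad \hat E_K=\frac1n\sum_i\big[f_0(\hat x_i^K)-f_0^\star\big].$$
When the LMI recalled in (8) below is feasible, the main theorem of [6] gives
$$\hat E_K\le V_0/(K+1).\tag{3}$$

Fix $W,\eta,\beta$ and $R,\zeta\ge0$. Let $\mathcal E_K$ and $\hat{\mathcal E}_K$ be the suprema of $E_K$ and $\hat E_K$ over all dimensions, all objectives with $|g^\star|\le\zeta$, and all common starting points $x^0=\mathbf 1z$ with $|z-x_0^\star|\le R$. Our goal is to determine these two quantities.

## III. Convergence Analysis

### A. Basic properties of convex functions

Translate so that $x_0^\star=0$, and define
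$$F(x)=\frac\eta n\sum_i\big[f_i(x_i)-f_i(0)-\nabla f_i(0)^Tx_i\big],\qquad \varphi(z)=F(\mathbf 1z)=\eta\,[f_0(z)-f_0^\star].$$
Both functions are convex and $h$-smooth, with minimum value $0$ at the origin. The gradient of $F$ is taken in the normalized inner product.

**Proposition 2.** Let $u=\nabla F(x)$, $u'=\nabla F(x')$, and $z\in\mathbb R^d$. Then $F(x)\le\langle u,x\rangle$ and
$$|u-u'|^2\le h\langle u-u',x-x'\rangle,\tag{4}$$
$$\sqrt{F(x')}\le\sqrt{F(x)}+\sqrt{h/2}\,|x-x'|,\tag{5}$$
$$\frac1n\sum_i\varphi(x_i)\le\varphi(z)+\bar u^T(\bar x-z)+h|x_\perp|^2.\tag{6}$$

*Proof.* The first claim and (4) are standard. Inequality (5) follows from smoothness and $|u|^2\le2hF(x)$. Inequality (6) is the estimate behind the supply rate of [6]. To obtain it, add
$$F(\mathbf 1x_i)\le F(x)+\langle u,\mathbf 1x_i-x\rangle+\tfrac h2|\mathbf 1x_i-x|^2\quad\text{and}\quad F(x)\le\varphi(z)+\langle u,x-\mathbf 1z\rangle,$$
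and average over $i$, using $\frac1n\sum_i|\mathbf 1x_i-x|^2=2|x_\perp|^2$. ∎

In particular, (5) gives $\varphi(\bar x)\le2F(x)+h|x_\perp|^2$.

We also need an asymptotic form of the bound in [3] that covers all $h<2$.

**Lemma 3.** Suppose $h\le2-\theta$ with $\theta>0$. Let $z^{j+1}=z^j-G^j$ with $G^j=\nabla\varphi(z^j)$, and put $\ell_j=(\Delta G^j)^T\Delta z^j\ge0$. Then $\varphi(z^j)$ is nonincreasing and, with constants depending only on $\theta$,
$$\sum_{j\ge0}\big(|G^j|^2+(j+1)\ell_j\big)\lesssim\varphi(z^0),\qquad 4m\,\varphi(z^m)\le|z^0|^2+C\varphi(z^0).\tag{9}$$

*Proof.* Write $\varphi_j=\varphi(z^j)$. Smoothness gives $\varphi_j-\varphi_{j+1}\ge\frac\theta2|G^j|^2$. Co-coercivity gives
$$|G^j|^2-|G^{j+1}|^2=2\ell_j-|\Delta G^j|^2\ge\theta\ell_j.$$
Hence $|G^j|$ is nonincreasing and $\sum_{i\ge j}\ell_i\le|G^j|^2/\theta$. The first bound follows.

By convexity, $\varphi_j-\varphi_{j+1}\ge(G^{j+1})^TG^j=|G^j|^2-\ell_j$. Thus $\varphi_j\ge\varphi_m+(m-j)|G^m|^2-\sum_{i\ge j}\ell_i$ for $j<m$. Insert this in $|z^{j+1}|^2\le|z^j|^2-2\varphi_j+|G^j|^2$ and sum over $j<m$:
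$$|z^0|^2+C\varphi_0\ge2m\varphi_m+|z^m|^2+m^2|G^m|^2\ge2m\varphi_m+2m|z^m||G^m|\ge4m\varphi_m.\qquad∎$$

### B. Gradient tracking as a feedback interconnection

Put $u^k=\nabla F(x^k)$ and $y^k=\eta s^k-u^k$. Then $y^0=\eta g^\star$, and (2) becomes
$$x^{k+1}=Wx^k-y^k-u^k,\qquad y^{k+1}=Wy^k-Lu^k.\tag{7}$$
A *state* is a pair $\xi=(x,y)$ with $\bar y=0$. Let $T$ be the closed-loop map, so that $\xi^{k+1}=T\xi^k$ and $T0=0$.

Call a solution of the linear system (7) *admissible* if $|u^k|^2\le h\langle u^k,x^k\rangle$ for all $k$. By (4), every trajectory of $T$ is admissible, and so is the difference of two trajectories. This includes the sequence of increments $(\Delta\xi^k,\Delta u^k)_{k\ge j}$.

In these variables, the LMI of [6] asks for a positive semidefinite quadratic form $V$ and a number $\mu\ge0$ such that
$$\eta\,[V(\xi^+)-V(\xi)]+h|x_\perp|^2+\bar u^T\bar x+\mu\big(\langle u,x\rangle-|u|^2/h\big)\le0\tag{8}$$
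for all states $\xi$ and inputs $u$, where $\xi^+$ is given by (7). The form $V$ is found for $d=1$ and summed over coordinates, and $V_0=V(\xi^0)$ in (3). In the notation of [6], $\mu=2n\beta\lambda_1$. We read the upper right block of the state matrix there as $-\eta I$, as (2) requires.

### C. Convergence analysis by comparison with gradient descent

Given a norm $\|\cdot\|$ on states and a trajectory of $T$, define
$$D=\|\xi^0\|,\qquad N_k=\|\Delta\xi^k\|^2,\qquad S_j=\sum_{k\ge j}N_k.$$
If $T$ is nonexpansive, then $\|\xi^k\|\le D$, $N_k\le4D^2$, and $N_k$ is nonincreasing. This monotonicity is a standard tool for splitting methods [13].

**Proposition 4.** Suppose $h\le2-\theta$ with $\theta>0$, and suppose $T$ is nonexpansive in a norm with $\|(\mathbf 1z,0)\|=|z|$ and $\|(x,y)\|\ge|\bar x|$. Assume that for some $\tau\ge1/2$ and $A\ge1$:

(a) $h\|(0,y)\|^2\le A\tau|y|^2$ whenever $\bar y=0$;

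(b) $h|x^k_\perp|^2\le A\tau N_k$ for all $k$;

(c) there are $w^k\in\mathbb R^d$ with $\sum_k\big(\|\xi^k-(\mathbf 1w^k,0)\|^2+\tau\varphi(w^k)\big)\le A\tau D^2$.

Then, for $K\ge64\tau$ and with $C$ depending only on $A$ and $\theta$,
$$\eta E_K\le\frac{D^2}{4K}+C\Big(\frac\tau K\Big)^{1/4}\Big(\frac{D^2}K+KN_K\Big).\tag{10}$$

*Proof.* Put $\rho=\tau/K$ and $\delta=\rho^{1/3}D$. Among the first $\lceil\rho^{1/3}K\rceil$ terms in (c) there is one, with index $t<\rho^{1/3}K$, such that
$$\|\xi^t-(\mathbf 1w^t,0)\|^2+\tau\varphi(w^t)\le A\delta^2.$$
Run the iteration of Lemma 3 from $z^0=w^t$ and define the states
$$\Lambda^j=\big(\mathbf 1z^j,\,-\nabla F(\mathbf 1z^j)_\perp\big).$$
Substitution in (7) gives $T\Lambda^j=\big(\mathbf 1z^{j+1},-\nabla F(\mathbf 1z^j)_\perp\big)$. By (a) and (4),
$$\|T\Lambda^j-\Lambda^{j+1}\|^2\le A\tau\ell_j.$$

Let $m=\lceil\tau\rceil\le2\tau$ and $M=m+K-t$. By (9), $|z^m-z^0|^2\le m\sum_j|G^j|^2\lesssim\delta^2$. By (a), $\|\Lambda^m-(\mathbf 1z^m,0)\|^2\le2A\tau\varphi(z^m)\lesssim\delta^2$. Hence $\|\xi^t-\Lambda^m\|\lesssim\delta$. Nonexpansiveness, the Cauchy–Schwarz inequality, and (9) now give
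$$\|\xi^K-\Lambda^M\|\lesssim\delta+\sum_{j=m}^{M-1}\sqrt{\tau\ell_j}\le\delta+\Big(\tau\sum_j(j+1)\ell_j\Big)^{1/2}\Big(\log\frac Mm\Big)^{1/2}\lesssim\delta\sqrt{\log(1/\rho)}\lesssim\rho^{1/4}D.$$

We have $|z^0|\le D+C\delta$, $\varphi(z^0)\lesssim\delta^2$, and $M\ge(1-\rho^{1/3})K$. Thus (9) gives $\varphi(z^M)\le(1+C\rho^{1/3})D^2/(4K)$. Apply (6) with $x=x^K$ and $z=z^M$, and use (b) and $|\bar u^K|=|\Delta\bar x^K|\le\sqrt{N_K}$:
$$\eta E_K\le\varphi(z^M)+C\rho^{1/4}D\sqrt{N_K}+A\tau N_K.$$
Since $2D\sqrt{N_K}\le D^2/K+KN_K$ and $\tau=\rho K$, this proves (10). ∎

The first application needs no hypothesis beyond that of [6]. In particular, $W$ may be nonsymmetric.

**Theorem 5.** Suppose $(V,\mu)$ satisfies (8), and put $D^2=2\eta V_0/(1+\mu)$. Then, for all $K\ge1$,
$$E_K\le\big(1+CK^{-1/4}\big)\frac{D^2}{4\eta K}\le\big(1+CK^{-1/4}\big)\frac{2-\eta\beta}{4}\cdot\frac{V_0}{K}.\tag{11}$$
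The constant $C$ depends only on $W,\eta,\beta$ and the certificate. If $x^0=\mathbf 1z$ and $g^\star=0$, then $D=|z-x_0^\star|$.

*Proof.* First take $d=1$ and let $\iota=(\mathbf 1,0)$. The quadratic form in (8) is nonpositive and vanishes at $(\xi,u)=(\iota,0)$, so this vector lies in its kernel. Writing $V(\cdot,\cdot)$ for the bilinear form of $V$, we get
$$2\eta V(\iota,\xi^+-\xi)+(1+\mu)\bar u=0\qquad\text{for all }\xi,u.$$
The choice $(\xi,u)=(0,\mathbf 1)$ gives $2\eta V(\iota)=1+\mu$. The same choice in (8) gives $h(1+\mu)\le2\mu$. Hence $h<2$ and $2/(1+\mu)\le2-h$, which is the second inequality in (11).

For $u=0$, the vector $\xi^+-\xi=(-Lx-y,-Ly)$ ranges over all states whose first component has mean zero. These states are therefore $V$-orthogonal to $\iota$. For any $d$, the form $\|\xi\|^2:=2\eta V(\xi)/(1+\mu)$ thus satisfies
$$\|\xi\|^2=|\bar x|^2+\|(x_\perp,y)\|^2.$$
This proves the last assertion of the theorem.

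Along an admissible solution,
$$\bar u^T\bar x=\langle u,x\rangle-\langle u,x_\perp\rangle\ge\tfrac12\big(\langle u,x\rangle-h|x_\perp|^2\big).$$
So (8) gives $2\eta\Delta V\le-\langle u,x\rangle-h|x_\perp|^2$. Since $y^k=Wx^k_\perp-x^{k+1}_\perp-u^k_\perp$, it follows that
$$\sum_k\big(\langle u^k,x^k\rangle+|x^k_\perp|^2+|y^k|^2\big)\lesssim\|\xi^0\|^2.\tag{12}$$
Taking $u\equiv0$ shows that $\|\cdot\|$ is a norm. Since $\Delta V\le0$ for differences of trajectories, $T$ is nonexpansive.

We apply Proposition 4 with $\tau=1$. Condition (a) is immediate, and (c) follows from (12) with $w^k=\bar x^k$. Condition (b) follows from the identity $L^2x^k=\Delta y^k-L\Delta x^k$. This identity and (12), applied to the increments, also give
$$\sum_{k\ge j}\big(|x_\perp^k|^2+|\Delta x_\perp^k|^2+|\Delta y^k|^2\big)\lesssim N_j.$$

It remains to bound $N_K$. Since $|\bar u-\nabla\varphi(\bar x)|\le h|x_\perp|$, smoothness gives
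$$\varphi(\bar x^{k+1})\le\varphi(\bar x^k)-(1-h/2)|\bar u^k|^2+h|x_\perp^k||\bar u^k|.$$
Therefore $\sum_{k\ge j}|\bar u^k|^2\lesssim\varphi(\bar x^j)+N_j$. By (6) with $z=0$, we have $\varphi(\bar x^j)\le\eta E_j\lesssim D\sqrt{N_j}$. Altogether $S_j\lesssim D\sqrt{N_j}$, that is, $S_j^2\lesssim D^2(S_j-S_{j+1})$.

Thus $1/S_j$ grows by at least $c/D^2$ per step, and $S_j\lesssim D^2/j$. Monotonicity of $N_k$ gives $N_K\lesssim D^2/K^2$. Now (10) proves (11) for $K\ge64$, and $\eta E_K\lesssim D^2$ covers smaller $K$. ∎

### D. Choice of storage function

To make the dependence on the network explicit, we turn to symmetric weights.

**Assumption 6.** The matrix $W$ is symmetric, with eigenvalues $1>\lambda_2\ge\dots\ge\lambda_n$, and $h\le\frac12(1+\lambda_n)^2-\theta$ for some $\theta>0$.

Section IV-B shows that this excludes no stable step size. **For the rest of Section III, Assumption 6 holds and constants depend only on $\theta$**, or on $\theta$ and $\varepsilon$ when written $C_\varepsilon$. Define
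$$\gamma=1-\lambda_2,\qquad\kappa=\frac h\gamma,\qquad\tau=\frac h{\gamma^2}+\frac1\gamma\ge\frac12.\tag{13}$$
The variable $q=L^\dagger y-x_\perp$ puts (7) in primal-dual form (cf. [2]):
$$\Delta x^k=-u^k-2Lx^k-Lq^k,\qquad\Delta q^k=Lx^k.\tag{14}$$
Expand $x,q,u$ in an orthonormal eigenbasis of $W$ acting on $(\mathbb R^d)^n$. For a scalar mode with eigenvalue $\lambda$, put $a=1-\lambda$, $b=1+\lambda$, $r=q+ax/2$, and
$$\mathcal V=\Big(1-\frac{a^2}4\Big)x^2+a\,rx+\Big(1+\frac{4a}b\Big)r^2.\tag{15}$$
Let $\|\xi\|^2$ be the sum of $\mathcal V$ over all modes. Modes with $a=0$ have $q=r=0$ and together contribute $|\bar x|^2$. Let $\Pi_\alpha$ be the projection onto the modes with $a\ge\alpha$.

**Proposition 7 (Choice of storage function).** We have
$$c\,(|x|^2+|q|^2)\le\|\xi\|^2\le|x|^2+|q|^2+C(|x|_L^2+|q|_L^2).\tag{16}$$
Every admissible solution satisfies, for all $\alpha>0$,
$$\langle u^k,x^k\rangle+|x^k|_L^2+\|\Delta\xi^k\|^2\lesssim\|\xi^k\|^2-\|\xi^{k+1}\|^2,\tag{17}$$
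$$\sum_k|\Pi_\alpha q^k|^2\le\Big(\frac h{2\alpha^2}+\frac C\alpha\Big)\|\xi^0\|^2,\qquad\sum_k|q^k|_L^2\lesssim\frac{\|\xi^0\|^2}\gamma.\tag{18}$$

*Proof.* Since $b^2\ge2\theta$, the form (15) has bounded coefficients. Its determinant is $1+2a+a^2/2\ge1$, and it differs from $x^2+q^2$ by at most $Ca(x^2+q^2)$. This proves (16).

In one mode, let $\tilde x=(x^k+x^{k+1})/2$ and $\tilde r=(r^k+r^{k+1})/2$. Then (14) gives
$$\Delta r=a\tilde x,\qquad-u=a\tilde r+ab\,\tilde x+\tfrac14b^2\Delta x.$$
We also have $\Delta(x^2)=2\tilde x\Delta x$, $\Delta(r^2)=2a\tilde r\tilde x$, and $\Delta(rx)=\tilde r\Delta x+a\tilde x^2$. Expanding yields the two identities
$$\Delta\mathcal V=-2ux+\frac4{b^2}\big(u^2-a^2\tilde r^2\big)-a(4+a)\tilde x^2,\tag{19}$$
$$u^2-a^2\tilde r^2=\Delta\mathcal U+\tfrac12a^2b^2\tilde x^2+\tfrac1{16}b^4(\Delta x)^2,\tag{20}$$
where $\mathcal U=ab\,(r^2+brx/2+b^2x^2/4)\ge0$.

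Sum (19) over the modes. Admissibility and $1\le4/b^2\le2/(h+\theta)$ give
$$\Delta\|\xi\|^2\le-\theta\langle u,x\rangle-|L\tilde r|^2-4|\tilde x|_L^2.$$
By the formula for $u$, the three terms on the right control $|\Delta x|^2$. They therefore control $|x|_L^2$ and $|\Delta q|^2$ as well, which proves (17).

For (18), define in each mode
$$\mathcal D=\sum_k\Big[\Big(\frac2h-\frac4{b^2}\Big)u^2+\frac{4a^2}{b^2}\tilde r^2\Big].$$
All terms are nonnegative. By (19) and admissibility, the sum of $\mathcal D$ over the modes is at most $\|\xi^0\|^2$. By (20), $a^2\sum_k\tilde r^2\le\sum_ku^2+\mathcal U^0$. Hence $\frac2ha^2\sum_k\tilde r^2\le\mathcal D+\frac2h\mathcal U^0$, and for $a>0$,
$$\sum_k\tilde r^2\le\frac{h\mathcal D}{2a^2}+\frac{C\mathcal V^0}a.$$
Finally, $q=\tilde r-a(x+\tilde x)/2$ gives $q^2\le(1+a)\tilde r^2+Ca(x^2+\tilde x^2)$. Summing over the modes with $a\ge\alpha$, and using (17) and $a\le2$, proves the first bound in (18). Multiplying by $a$ before summing over all modes proves the second. ∎

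Thus $T$ is nonexpansive. Conditions (a) and (b) of Proposition 4 hold with the $\tau$ of (13), because $|L^\dagger y|\le|y|/\gamma$ and $|x^k_\perp|\le|\Delta q^k|/\gamma$. For (c) we use a time average of the iterates.

**Lemma 8.** Condition (c) holds with $A$ depending only on $\theta$.

*Proof.* Let $\omega=1/(4\tau)$ and define
$$z^{k+1}=(1-\omega)z^k+\omega x^k,\quad z^0=0,\qquad\qquad p^{k+1}=(1-\omega)p^k+\omega q^k,\quad p^0=q^0.$$
By induction, $Lz^k=\omega(q^k-p^k)$. Convexity, (17), and (18) with $\alpha=\gamma$ give
$$\sum_k\big(F(z^k)+|z^k|_L^2\big)\le\sum_k\big(F(x^k)+|x^k|_L^2\big)\lesssim D^2,\qquad\sum_k|p^k|^2\le\frac{|q^0|^2}\omega+\sum_k|q^k|^2\lesssim\tau D^2.$$
Consequently $\tau\sum_k|Lz^k|^2\lesssim D^2$ and $\sum_k|\langle q^k,Lz^k\rangle|\lesssim D^2$. Take $w^k=\bar z^k$. Since $\varphi(w^k)\le2F(z^k)+\tau|Lz^k|^2$, we get $\sum_k\varphi(w^k)\lesssim D^2$.

Next let $e^k=x^k-z^k$, so that $e^{k+1}=(1-\omega)e^k+\Delta x^k$. Then
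$$\omega|e^k|^2\le|e^k|^2-|e^{k+1}|^2+2(1-\omega)\langle e^k,\Delta x^k\rangle+|\Delta x^k|^2.$$
By (14) and convexity of the nonnegative function $F+|\cdot|_L^2$,
$$\langle e^k,\Delta x^k\rangle\le F(z^k)+|z^k|_L^2+\langle q^k,Lz^k\rangle-\langle q^k,\Delta q^k\rangle.$$
Here $-2\langle q^k,\Delta q^k\rangle=|q^k|^2-|q^{k+1}|^2+|\Delta q^k|^2$. So the partial sums of the right side are at most $CD^2$, and $\sum_k|e^k|^2\lesssim\tau D^2$. To finish, note that
$$\|\xi^k-(\mathbf 1w^k,0)\|^2\lesssim|e^k|^2+|x^k|_L^2/\gamma+|q^k|^2.\qquad∎$$

The next lemma supplies the sharp exponential rate of the transient.

**Lemma 9.** We have $S_j\lesssim D^2/\sqrt j$ for $j\ge1$. For $\varepsilon\in(0,1)$ and $K\ge C_\varepsilon\tau$,
$$KN_K\le C_\varepsilon D^2\Big(\frac1K+\gamma\,e^{-(1-\varepsilon)K/\tau}\Big).\tag{21}$$

*Proof.* *Step 1: two inequalities for $S_j$.* Let $\Phi^k=F(x^k)+|x^k|_L^2+\langle q^k,Lx^k\rangle$. Take the inner product of the first equation in (14) with $\Delta x^k$, and use $F(x^{k+1})-F(x^k)\le\langle u^{k+1},\Delta x^k\rangle$. This gives
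$$|\Delta x^k|^2\le-\Delta\Phi^k+\langle\Delta q^k,\Delta q^{k+1}\rangle+\langle\Delta u^k,\Delta x^k\rangle+|\Delta x^k|_L^2.$$
By (17) for the increments, the last two terms sum over $k\ge j$ to at most $CN_j$. Also $\Phi^j\le-\langle\Delta x^j,x^j\rangle\lesssim D\sqrt{N_j}$, and $\liminf\Phi^k\ge0$ because $Lx^k\to0$. Hence
$$\sum_{k\ge j}|\Delta x^k|^2\le\sum_{k\ge j}|\Delta q^k|^2+CD\sqrt{N_j}.\tag{22}$$
Apply (16)–(18) to the increments, with $\alpha=\gamma$. Together with (22), they give a constant $C_0\ge1$ such that
$$S_j\le\tau'N_j+C_0D\sqrt{N_j},\qquad\tau'=h/\gamma^2+C_0/\gamma.\tag{23}$$

For arbitrary $\alpha>0$, we have $\sum_k|(I-\Pi_\alpha)\Delta q^k|^2\le\alpha\sum_k|x^k|_L^2\lesssim\alpha D^2$ and $D\sqrt{N_j}\le\alpha D^2+N_j/\alpha$. Since $N_k\lesssim|\Delta x^k|^2+|\Delta q^k|^2$, (18) and (22) also give a constant $C_1\ge1$ such that
$$S_j\le C_1\big(H(\alpha)N_j+\alpha D^2\big),\qquad H(\alpha)=h/\alpha^2+1/\alpha.\tag{24}$$

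*Step 2: the first $O(\tau)$ iterations.* The case $D=0$ is trivial, so divide $S_j$ and $N_j$ by $D^2$. We may restrict attention to indices with $S_j>0$. Taking $\alpha=S_j/(2C_1)$ in (24) gives $H(S_j)N_j/S_j\ge c$. The function $H$ is convex and $-H'(S)\ge H(S)/S$. Therefore $H(S_{j+1})-H(S_j)\ge c$, and $H(S_j)\ge cj$.

This proves $S_j\lesssim j^{-1/2}$. Since $H(\gamma)=\tau$, it also shows that $S_{j_0}\le\gamma$ for $j_0=\lceil\tau/c\rceil$.

*Step 3: later iterations.* Let $\varepsilon\le1/5$. By (23), either $\tau'N_j\ge(1-\varepsilon)S_j$ or $C_0^2N_j\ge\varepsilon^2S_j^2$. In both cases the convex function
$$J(S)=\frac{\tau'}{1-\varepsilon}\log\frac\gamma S+\frac{C_0^2}{\varepsilon^2S}$$
satisfies $J(S_{j+1})-J(S_j)\ge-J'(S_j)N_j\ge1$. So $J(S_j)\ge j-j_0$ for $j>j_0$. Either the first term of $J(S_j)$ is at least $(1-\varepsilon)(j-j_0)$, or the second is at least $\varepsilon(j-j_0)$. Thus
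$$S_j\le\frac{C_0^2}{\varepsilon^3(j-j_0)}+\gamma\exp\Big(-\frac{(1-\varepsilon)^2(j-j_0)}{\tau'}\Big).$$
For $K\ge j_0/\varepsilon$, take $j=\lceil(1-\varepsilon)K\rceil$. Then $j-j_0\ge(1-2\varepsilon)K$ and $\varepsilon KN_K\le S_j$.

If $\kappa\ge C_0/\varepsilon$, then $\tau'\le(1+\varepsilon)\tau$, and the exponential term is at most $\gamma e^{-(1-5\varepsilon)K/\tau}$. Otherwise $\gamma\tau'\le C_\varepsilon$, and that term is at most $C\gamma\tau'/K\le C_\varepsilon/K$. Replacing $\varepsilon$ by $\varepsilon/5$ proves (21). ∎

**Theorem 10.** Under Assumptions 1 and 6, let $D=\|\xi^0\|$ in the norm defined by (15). For every $\varepsilon\in(0,1)$ and all $K\ge C_\varepsilon\tau$,
$$E_K\le\frac{D^2}\eta\Big(\frac{1+\varepsilon}{4K}+\gamma\,e^{-(1-\varepsilon)K/\tau}\Big),\qquad\hat E_K\le\frac{(1+\varepsilon)D^2}{2\eta K}.\tag{25}$$
If $x^0=\mathbf 1z$, then
$$D^2=|z-x_0^\star|^2+\eta^2\big\langle g^\star,\big[(L^\dagger)^2+4(I-W^2)^\dagger\big]g^\star\big\rangle\le|z-x_0^\star|^2+(1+C\gamma)\frac{\eta^2|g^\star|^2}{\gamma^2}.\tag{26}$$

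*Proof.* Proposition 4 applies by Proposition 7 and Lemma 8. Inserting (21) in (10) and taking $K/\tau$ large proves the bound on $E_K$. For (26), substitute $x^0_\perp=0$ and $r^0=\eta L^\dagger g^\star$ in (15).

For $\hat E_K$, identities (19) and (20) give, in each mode,
$$2ux\le-\Delta\mathcal V+4b^{-2}\Delta\mathcal U+(\Delta x)^2.$$
We have $\mathcal U\ge0$, and $\mathcal U\to0$ because $x_\perp^k,q^k\to0$. Hence $2\sum_{k\ge m}F(x^k)\le D^2+CS_m$.

Take $m=\lceil K^{1/3}\rceil$ and $x'=\frac1{K+1}\sum_{k=m}^Kx^k$. Convexity and Lemma 9 give $F(x')\le(1+CK^{-1/6})D^2/(2K)$, and $|\hat x^K-x'|\lesssim DK^{-2/3}$. Moreover, $L\hat x^K=(q^{K+1}-q^0)/(K+1)$ gives $\sqrt h\,|\hat x_\perp^K|\lesssim\sqrt\tau D/K$. By (5) and Minkowski's inequality,
$$\sqrt{\eta\hat E_K}\le\sqrt{F(x')}+\sqrt{h/2}\,|\hat x^K-x'|+\sqrt h\,|\hat x^K_\perp|\le\frac D{\sqrt{2K}}\Big(1+CK^{-1/6}+C\sqrt{\tau/K}\Big).$$
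Since $\tau\ge1/2$, both error terms are small when $K/\tau$ is large. ∎

### E. Choice of worst-case objectives

Call $W$ *vertex-transitive* if it commutes with a group of permutations acting transitively on the agents. Examples are uniformly weighted rings, tori and hypercubes, and the two-agent network in [6]. We can now state the main result.

**Theorem 11.** Let Assumptions 1 and 6 hold, and suppose
$$D_\star^2:=R^2+\eta^2\zeta^2/\gamma^2>0.$$
For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$ and $\theta$, such that for $\kappa\ge C_\varepsilon$ and $K\ge C_\varepsilon\tau$,
$$\max\Big\{\frac{1-\varepsilon}{4K},\ \gamma e^{-(1+\varepsilon)K/\tau}\Big\}\le\frac{\eta\,\mathcal E_K}{D_\star^2}\le\frac{1+\varepsilon}{4K}+\gamma e^{-(1-\varepsilon)K/\tau},\tag{27}$$
$$\frac{1-\varepsilon}{2K}\le\frac{\eta\,\hat{\mathcal E}_K}{D_\star^2}\le\frac{1+\varepsilon}{2K}.\tag{28}$$
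The upper bounds hold for every such $W$. The lower bounds hold whenever $W$ is also vertex-transitive.

*Proof.* Since $\gamma\le2/\kappa$, the upper bounds follow from Theorem 10 with a smaller $\varepsilon$.

For the lower bounds, put $Q=\eta\zeta/\gamma$. The scaling $f_i\mapsto D_\star^{-2}f_i(D_\star\,\cdot)$ lets us assume $R^2+Q^2=1$. Write $R-\mathrm iQ=e^{-\mathrm i\vartheta}$ with $\vartheta\in[0,\pi/2]$. Below, $o(1)$ refers to $\kappa\to\infty$ with $\theta,\varepsilon$ fixed. It is uniform in all other data and in $K\ge\tau$.

*Step 1: reduction to three scalars.* The projector onto the $\lambda_2$-eigenspace of $W$ has constant diagonal, by transitivity. Its normalized columns are therefore unit vectors $v_i\in\mathbb R^n$ with $\sum_jW_{ij}v_j=\lambda_2v_i$ and $\sum_iv_i=0$.

Let $\psi$ be convex and $h$-smooth on $\mathbb R^2$, with minimum $\psi(0,0)=0$. On $\mathbb R^n\times\mathbb R$ define
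$$\eta f_i(w,z)=\psi(v_i^Tw,z)-\gamma Q\,v_i^Tw,$$
and start every agent at $(0,R)$. The origin minimizes $f_0$, and $|g^\star|=\zeta$. The solution of (14) has primal components $(p^kv_i,z^k)$ and dual components $(q^kv_i,0)$, where the scalars satisfy
$$\Delta p=-\partial_p\psi-2\gamma p-\gamma q,\qquad\Delta q=\gamma p,\qquad\Delta z=-\partial_z\psi,\tag{29}$$
and $(p^0,q^0,z^0)=(0,-Q,R)$. By Proposition 7, these scalars stay bounded by $C$. Jensen's inequality gives $\varphi(w,z)\ge\psi(0,z)$. Hence
$$\eta E_K\ge\psi(0,z^K),\qquad\eta\hat E_K\ge\psi(0,\hat z^K).$$

*Step 2: the leading constants.* We choose $\psi$ so that the dual error $Q$ is first converted, almost without loss, into distance from the minimizer. Let $t=\kappa^{-1/2}$, $0<\delta\le1/K$, and
$$\psi(p,z)=\frac h8(p-tz)_+^2+\chi(z),\qquad\chi(z)=\max_{|a|\le\delta}\big(az-a^2/h\big).$$
Each term is convex and $(h/2)$-smooth. The Huber function $\chi$ is the centralized worst case of [3].

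Put $e^k=p^k-tz^k$. Then $\Delta z^k=\frac{ht}4e^k_+-\chi'(z^k)$. By induction, $z^k\ge0$ and $0\le\chi'(z^k)\le\min\{\delta,z^k\}$. Also,
$$e^{k+1}=(1-2\gamma)e^k-\frac h4(1+t^2)e^k_+-\gamma(q^k+2tz^k)+t\chi'(z^k).$$
Let $k_1$ be the first index with $q^k+2tz^k>0$, or $\infty$ if there is none. Put
$$\omega=t\gamma,\qquad k_2=\lfloor\vartheta/\arctan\omega\rfloor,\qquad k_*=\min\{k_1,k_2\}.$$
Then $k_*\lesssim1/\omega\le t\tau\le tK$.

For large $\kappa$ we have $2\gamma+h(1+t^2)/4\le1$. Thus $e^{k+1}_-\le(1-2\gamma)e^k_-$ for $k<k_*$, and $\gamma\sum_{k<k_*}e^k_-\le t/2$. Summing the equation for $\Delta z$ gives $ht\sum_{k<k_*}e_+^k\lesssim1$. Since $\gamma/(ht)=t$, we conclude that $\gamma\sum_{k<k_*}|e^k|\lesssim t$.

The complex variable $Y=z+tp+\mathrm iq$ satisfies
$$\Delta Y-\mathrm i\omega Y=-\chi'(z)-2\omega p+\mathrm i(\gamma e-\omega tp).$$
As $|p|\le|e|+tz$, the right side has modulus at most $C(\delta+\gamma|e|+\omega t)$. These moduli sum to $O(t)$ over $k<k_*$. Because $|1+\mathrm i\omega|^{k_*}=1+o(1)$, it follows that
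$$Y^{k_*}=\exp(\mathrm i\vartheta')+o(1),\qquad\vartheta'=k_*\arctan\omega-\vartheta\in[-\pi/2,0].$$
If $k_*=k_2$, then $|\vartheta'|\le\omega$. If $k_*=k_1$, then $\operatorname{Im}Y^{k_*}>-2tz^{k_*}=o(1)$. In both cases $\vartheta'=o(1)$, so $z^{k_*}=1+o(1)$. Therefore
$$z^k\ge1-o(1)-k\delta\qquad(k\ge k_*).$$

We have $\psi(0,z)\ge\delta z-\delta^2/h$ and $hK\ge\kappa^2$. The choice $\delta=1/(2K)$ gives $z^K\ge\frac12-o(1)$, and so $\eta E_K\ge(1-o(1))/(4K)$. Since $k_*=o(K)$, the choice $\delta=1/K$ gives $\hat z^K\ge\frac12-o(1)$, and so $\eta\hat E_K\ge(1-o(1))/(2K)$.

*Step 3: the transient.* Now let $\nu\in[\varepsilon/8,\varepsilon/4]$, $t=\sqrt{\nu/\kappa}$, and
$$\psi(p,z)=\frac h2\big(\sqrt{1-t^2}\,p-tz\big)^2.$$
The right side of (29) is linear, with characteristic polynomial
$$\sigma^3+(h+2\gamma)\sigma^2+(1+2\nu)\gamma^2\sigma+\nu\gamma^3.$$
For large $\kappa$, this polynomial changes sign on $(-h-2\gamma,-h-\gamma)$, so it has a root $\sigma_0$ there. The other roots satisfy
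$$\sigma_+\sigma_-=\frac{\nu\gamma^3}{|\sigma_0|},\qquad\sigma_++\sigma_-=-\frac{(1+2\nu)\gamma^2-\sigma_+\sigma_-}{|\sigma_0|}.$$
They are therefore complex conjugates, and
$$\sigma_\pm=\pm\mathrm i\gamma t\,(1+o(1)),\qquad|1+\sigma_+|^2\ge1-\frac{1+2\nu}\tau.$$
Since $1/\tau\le h/\kappa^2$, for large $\kappa$ we also have $|1+\sigma_0|\le\max\{1-h,1-\theta/2\}\le|1+\sigma_+|$.

Write $z^k=B_0(1+\sigma_0)^k+\operatorname{Re}[B(1+\sigma_+)^k]$. From (29),
$$\Delta z^0=-\nu\gamma R,\qquad\Delta^2z^0=h\nu\gamma R+h\gamma t\sqrt{1-t^2}\,Q.$$
Using $h+\sigma_0+\sigma_-=O(\gamma)$ and $\gamma^2=o(h\gamma t)$, we obtain
$$B=2\,\frac{\Delta^2z^0-(\sigma_0+\sigma_-)\Delta z^0+\sigma_0\sigma_-R}{(\sigma_+-\sigma_0)(\sigma_+-\sigma_-)}=R-\mathrm iQ+o(1).$$
Hence $|B|=1+o(1)$ and $B_0=R-\operatorname{Re}B=o(1)$.

The phase $\arg B+K\arg(1+\sigma_+)$ is continuous in $\nu$. Across $[\varepsilon/8,\varepsilon/4]$ it changes by at least $cK\gamma\sqrt{\varepsilon/\kappa}\ge c\sqrt{\varepsilon\kappa}$. For large $\kappa$, some $\nu$ therefore makes it a multiple of $\pi$. For this $\nu$,
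$$\eta E_K\ge\frac{\nu\gamma}2(z^K)^2\ge(1-o(1))\frac{\varepsilon\gamma}{16}\Big(1-\frac{1+\varepsilon/2}\tau\Big)^K\ge\frac{\varepsilon\gamma}{20}\,e^{-(1+3\varepsilon/4)K/\tau},$$
where the last step uses $\tau\to\infty$. Taking $K\ge C_\varepsilon\tau$ absorbs the factor $\varepsilon/20$. ∎

## IV. Discussions

### A. Comparison with the centralized gradient method

With identical objectives and a common starting point, (2) is gradient descent. The Huber example of [3] then has error $\beta R^2/(4hK+2)$. Together with Theorem 5, this gives
$$\lim_{K\to\infty}K\mathcal E_K=\frac{R^2}{4\eta}\qquad\text{when }\zeta=0,$$
for every network, directed or not, and every step size certified by [6]. When $\zeta>0$ and $\kappa$ is large, Theorem 11 identifies the lasting cost of decentralization: $R^2$ is replaced by $R^2+\eta^2\zeta^2/\gamma^2$.

The theorem also locates the end of the transient. Take vertex-transitive networks with $\theta$ fixed and $\kappa\to\infty$, and let $K\sim t\,\tau\log\kappa$ for a fixed $t>0$. Since $\gamma\tau=1+\kappa$, (27) gives
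$$\frac{\mathcal E_K}{D_\star^2/(4\eta K)}=\begin{cases}\kappa^{\,1-t+o(1)},&t<1,\\[2pt]1+o(1),&t>1.\end{cases}$$
The transition thus occurs at $(1+o(1))\,\eta\beta\gamma^{-2}\log(\eta\beta/\gamma)$ iterations, even when $\zeta=0$. On a ring with self-weight $1/2$, neighbor weights $1/4$, and fixed $h<1/2$, this time is $(2h/\pi^4+o(1))\,n^4\log n$.

### B. Comparison with previous bounds for gradient tracking

For $f_i(z)=\beta|z|^2/2$, a mode of (7) with eigenvalue $\lambda<1$ has characteristic polynomial $(\sigma-\lambda)^2+h(\sigma-1)$; see [12]. It has a root at or below $-1$ when $h\ge(1+\lambda)^2/2$. Every stable step size therefore satisfies Assumption 6 for some $\theta>0$. By (12), this includes every step size that [6] certifies for symmetric $W$. For the two-agent example with $\lambda_2=1/2$, the limit is $h=9/8$, which agrees with the value $1.13$ computed in [6].

Our contribution is the exact worst-case behavior inside this range; we do not claim the stability limit, or the order $1/K$ for last iterates, as new. For the running average bounded in (3), equation (28) shows that the asymptotically best constant is $D_\star^2/(2\eta)$. The last iterate attains half of it, so in this regime no certificate for the running average can match our bound. In exchange, the running average reaches its limiting constant as soon as $K\gg\tau$.

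The convex bounds of [7], [8] have a $1/K$ coefficient that grows at least like $1/\gamma$, even when $\zeta=0$. They concern the adapt-then-combine variant and allow gradient noise, which we do not treat. For (2), our leading coefficient depends on the network only through the heterogeneity term. When $R,\zeta>0$, the expression $D_\star^2/(4\eta K)$ is minimized at $\eta=\gamma R/\zeta$, where it equals $R\zeta/(2\gamma K)$. Theorem 11 covers this choice when it satisfies Assumption 6 and $\beta R/\zeta$ is large.

### C. Generalization

All upper bounds are independent of $d$, and Theorems 5 and 10 allow arbitrary starting points. The lower bounds use transitivity only to obtain the unit vectors $v_i$. They therefore hold whenever the projector onto the $\lambda_2$-eigenspace has constant diagonal.

Two cases are not settled here. For bounded $\kappa$ and $\zeta>0$, we only place the asymptotic constant between $R^2/(4\eta)$ and the value given by (25) and (26). We also do not determine the worst case during the first $O(\tau)$ iterations.

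## V. Conclusions

A dissipativity certificate for gradient tracking makes the iteration nonexpansive, which allows a direct comparison with gradient descent. This comparison turns the averaged bound of [6] into a last-iterate bound with less than half the asymptotic constant. For symmetric weights and large $\eta\beta/\gamma$, an explicit storage function and two families of objectives determine the worst case to leading order. The error is $(R^2+\eta^2\zeta^2/\gamma^2)/(4\eta K)$, and it is reached after $\eta\beta\gamma^{-2}\log(\eta\beta/\gamma)$ iterations.
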